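\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Principal feature detection beyond Gaussian tails:\\ sharp certificates and lower bounds}
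\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far gradient-based certificates for the dimension reduction of probability measures extend to references with tails heavier than Gaussian. Let $T$ be the trace of the diagnostic matrix and $t$ the sum of its discarded eigenvalues. For the reference $\exp(-\sum_i|x_i|^q/q)$ with $1<q\le2$, and $a=2-2/q$, we prove that the leading eigenvectors give an Amari $\alpha$-divergence error of at most
\[
C_q\min\Big\{t^a\Big(\frac{T}{1-\alpha}\Big)^{1-a},\ \frac1{1-\alpha}\Big\},\qquad \tfrac12\le\alpha<1,
\]
in every dimension and for every rank. For $T\ge1$ and any rank $1\le r<d$, we construct targets on which \emph{every} choice of $r$ linear features incurs this error, up to a factor depending only on $q$ and $r$. Hence, for $q<2$, no certificate that vanishes with $t$ can depend on $t$ alone, and the Kullback--Leibler error is not bounded by any function of $(t,T)$. The upper bound rests on a subspace version of the Lata{\l}a--Oleszkiewicz inequality. If the reference is only assumed to be log-concave and to satisfy the ordinary inequality of order $a$, we show that the optimal exponent of $t$ for the squared Hellinger distance, with dimension-dependent constants, drops to $a/2$.
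\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Amari $\alpha$-divergences, Besov priors, gradient-based dimension reduction, Lata{\l}a--Oleszkiewicz inequalities, lower bounds.}

\section{Introduction}\label{sec:intro}

A high-dimensional sampling problem often becomes manageable when its target differs from a simple reference measure in only a few directions. Given probability measures on $\R^d$ related by $\d\pi\propto\ell\,\d\mu$, with $\ell$ smooth and positive, one looks for an approximation
\begin{equation}\label{eq:ansatz}
\d\widetilde\pi_r(x)\propto\widetilde\ell_r(U_r^\trans x)\,\d\mu(x),
\end{equation}
where $U_r\in\R^{d\times r}$ has orthonormal columns. The method of \cite{ZCLSM} takes for $U_r$ the leading eigenvectors of the \emph{diagnostic matrix}
\[
H=\int\nabla\ln\ell\,(\nabla\ln\ell)^\trans\,\d\pi .
\]
We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$, and write $t=\sum_{k>r}\lambda_k$ and $T=\trace H$.

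Li, Marzouk and Zahm \cite{LMZ} proved that these features certify every Amari $\alpha$-divergence with $0<\alpha\le1$, with an error of order $t$. Their hypothesis is a $\phi$-Sobolev inequality that holds uniformly for the conditionals of $\mu$ on all affine subspaces. In their concluding section they ask whether the Lata{\l}a--Oleszkiewicz (LO) inequalities \cite{LO}, which describe tails between exponential and Gaussian, can be used instead. They also ask how the tails of $\mu$ interact with the choice of $\alpha$.

The model case for both questions is the exponential-power reference
\begin{equation}\label{eq:muq}
\d\mu_q(x)\propto\exp\Big(-\frac1q\sum_{i=1}^d|x_i|^q\Big)\d x,\qquad 1\le q\le2,\qquad a=2-\frac2q .
\end{equation}
It satisfies the LO inequality of order $a$, and after rescaling it is the law of the coefficients of a Besov prior \cite{LSS}. For $q<2$ its conditionals on distant affine subspaces become arbitrarily flat, so the bounds of \cite{LMZ} do not apply.

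Our main result identifies the best certificate for $\mu_q$ in terms of $t$ and $T$. It is
\begin{equation}\label{eq:Psi}
\Psi_\alpha(t,T)=\min\Big\{t^a\Big(\frac{T}{1-\alpha}\Big)^{1-a},\ \frac1{1-\alpha}\Big\}.
\end{equation}
For $1<q\le2$ and $0<\alpha<1$, Theorem~\ref{thm:upper} bounds the error of the leading eigenvectors by $C_q\Psi_\alpha/\alpha$, independently of $d$ and $r$. For $1\le q\le2$, $1\le r<d$ and $T\ge1$, Theorem~\ref{thm:lower} gives a target whose error is at least $c_{q,r}\Psi_\alpha$ for every $U_r$. The two bounds match in $t$, $T$ and $\alpha$ on the range $\frac12\le\alpha<1$.

Heavier tails thus have three effects. The exponent of $t$ falls from $1$ to the LO order $a$. The \emph{retained} eigenvalues enter the error. And the certificate grows like $(1-\alpha)^{a-1}$ as $\alpha\to1$, so that for $q<2$ the Kullback--Leibler (KL) error cannot be bounded in terms of $t$ and $T$. For the Laplace reference, $q=1$, the error can be of order one although $H$ is arbitrarily close to a matrix of rank one.

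We also determine what the LO inequality yields by itself. For log-concave references, Theorem~\ref{thm:LOonly} shows that the inequality of order $a$ certifies the squared Hellinger distance with exponent $a/2$ and a dimension-dependent constant, and that this exponent is optimal.

Section~\ref{sec:prelim} expresses the approximation error through a conditional deficit. Section~\ref{sec:upper} presents the functional inequalities and the certificate, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:LO} treats general log-concave references, and Section~\ref{sec:bayes} the data-free Bayesian setting. Related work is discussed in Section~\ref{sec:lit}. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{The optimal error for Amari $\alpha$-divergences}\label{sec:prelim}

\subsection{Notation}

\textbf{Divergences.} For $\alpha>0$, let $D_\alpha(\pi\|\widetilde\pi)=\int\phi_\alpha(\d\pi/\d\widetilde\pi)\,\d\widetilde\pi$, where
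\[
\phi_\alpha(s)=\frac{\alpha s+1-\alpha-s^\alpha}{\alpha(1-\alpha)}
\]
is extended by continuity to $\alpha=1$. Then $D_1$ is the KL divergence and $D_{1/2}$ is four times the squared Hellinger distance. We write $\D_\alpha(U_r)$ for the infimum of $D_\alpha(\pi\|\widetilde\pi_r)$ over all profiles in \eqref{eq:ansatz}. The numerator of $\phi_\alpha(s)$ is concave in $\alpha$ and vanishes at $\alpha=0$ and $\alpha=1$. Comparing the slopes of its chords shows that
\begin{equation}\label{eq:monotone}
\alpha\D_\alpha\ \text{is non-decreasing on }(0,\infty),\qquad (1-\alpha)\D_\alpha\ \text{is non-increasing on }(0,1).
\end{equation}
For $0<\alpha<1$ we always have $\D_\alpha\le1/(\alpha(1-\alpha))$.

\medskip\noindent\textbf{Conditional measures.} Let $U_\perp$ be an orthonormal completion of $U_r$, and $P=U_\perp U_\perp^\trans$. For $X\sim\mu$, let $\mu_r$ be the law of $U_r^\trans X$, and $\mu_\theta$ the law of $X$ given $U_r^\trans X=\theta$. We write $\mu(f)=\int f\d\mu$. The Euclidean norm is $|\cdot|$, the norm of $L^2(\mu)$ is $\|\cdot\|$, and $H^1(\mu)$ is the corresponding Sobolev space.

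\subsection{The conditional deficit}

For $1\le p<2$ and $g\in L^2(\mu)$, define
\[
\Delta_p(g)=\mu(g^2)-\int\mu_\theta(|g|^p)^{2/p}\,\d\mu_r(\theta)\ \ge0 .
\]
If $g\ge0$, then $\Delta_1(g)=\E\Var(g(X)\mid U_r^\trans X)$. The optimal profile was computed in \cite[Theorem 2.1 and Section 2.2]{LMZ}. With $g=(\d\pi/\d\mu)^{1/2}$ and $\frac12\le\alpha<1$, its error is
\[
\D_\alpha(U_r)=\frac{1-(1-\Delta_{2\alpha}(g))^\alpha}{\alpha(1-\alpha)} .
\]
Since $\alpha z\le1-(1-z)^\alpha\le z$ for $z\in[0,1]$, it follows that
\begin{equation}\label{eq:DDelta}
\frac{\Delta_{2\alpha}(g)}{1-\alpha}\le\D_\alpha(U_r)\le\frac{\Delta_{2\alpha}(g)}{\alpha(1-\alpha)} .
\end{equation}
Moreover, $H=4\mu(\nabla g\nabla g^\trans)$. We need two elementary properties of the deficit.

\begin{lemma}\label{lem:deficit}
Let $1\le p<2$ and $g,u\in L^2(\mu)$.
\begin{enumerate}
\item[(i)] $\Delta_p(g)^{1/2}\le\Delta_p(u)^{1/2}+\|g-u\|$.
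\item[(ii)] Let $\bar g(x)=\mu_{U_r^\trans x}(|g|^p)^{1/p}$. For every Borel set $A$,
\[
\int_Ag^2\,\d\mu\le\max\Big\{2\Delta_p(g),\ 16^{1/(2-p)}\int_A\bar g^2\,\d\mu\Big\}.
\]
\end{enumerate}
\end{lemma}

\section{Certifiable bound for product reference measures}\label{sec:upper}

\subsection{Functional inequalities}

\begin{definition}[LO inequality \cite{LO}]
A measure $\mu$ satisfies the LO inequality of order $a\in[0,1]$ with constant $L$ if, for all $1\le p<2$ and $g\in H^1(\mu)$,
\begin{equation}\label{eq:LO}
\mu(g^2)-\mu(|g|^p)^{2/p}\le L\,(2-p)^a\,\|\nabla g\|^2 .
\end{equation}
\end{definition}

The order $a=0$ corresponds to the Poincar\'e inequality, and $a=1$ to the logarithmic Sobolev inequality. In this section we work with the following class of references.

\begin{assumption}\label{ass}
There are $1<q\le2$ and $\kappa>0$ such that $\mu=\nu_1\otimes\dots\otimes\nu_d$, where $\d\nu_i=e^{-v_i}\d x$ and each $v_i:\R\to\R$ is convex, is minimal at $0$, and satisfies $v_i''(x)\ge\kappa(1+x^2)^{(q-2)/2}$ in the sense of distributions.
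\end{assumption}

The measure $\mu_q$ qualifies with $\kappa=q-1$. No upper bound on $v_i''$ is required.

\begin{theorem}[Subspace LO inequality]\label{thm:subLO}
Under Assumption~\ref{ass}, let $a=2-2/q$. There is $C=C(q,\kappa)$ such that, for all $0\le r<d$, all $U_r$, all $1\le p<2$ and all nonnegative $g\in H^1(\mu)$,
\begin{equation}\label{eq:subLO}
\Delta_p(g)\le C\,\big((2-p)\,\|P\nabla g\|^2\big)^a\,\big(\|\nabla g\|^2\big)^{1-a}.
\end{equation}
\end{theorem}

For $r=0$ this is \eqref{eq:LO}. For $q=2$ it is, up to the constant, the integrated subspace inequality used in \cite{LMZ}. In between, the full gradient is needed, so the inequality cannot be proved one conditional measure at a time. We split the proof into a step along the fibres $\{U_r^\trans x=\theta\}$ and a step across them. Both involve a scale $R$ and the weight
\[
\omega(x)=(R^2+x^2)^{(2-q)/2},\qquad x\in\R .
\]
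Let $\mathcal A$ be the class of smooth functions on $\R^d$ that are bounded, have bounded derivatives and have a positive infimum.

\begin{proposition}[Weighted Beckner inequality]\label{prop:beckner}
Under Assumption~\ref{ass}, let $1\le p<2$, $R\ge1$ and $\kappa R^q\ge1/(2-p)$. Then every $u\in\mathcal A$ satisfies
\[
\Delta_p(u)\le\frac{2(2-p)}{\kappa}\int\sum_{i=1}^d\omega(x_i)\,(P\nabla u)_i^2\,\d\mu .
\]
\end{proposition}

The weight is unbounded, and the product structure is of no help on an oblique fibre. A union bound over the large coordinates would introduce a dependence on $d$. The next result avoids this by modifying the function slightly, so that its projected gradient no longer concentrates where the weight is large.

\begin{proposition}[Removing the weight]\label{prop:smooth}
Under Assumption~\ref{ass}, there is $C=C(q,\kappa)$ with the following property. For every $R\ge2$ and $g\in\mathcal A$ there is $u\in\mathcal A$ such that, for every orthogonal projector $P$,
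\begin{align}
\|g-u\|^2&\le CR^{2-2q}\,\|\nabla g\|^2,\label{eq:close}\\
\int\sum_{i=1}^d\omega(x_i)\,(P\nabla u)_i^2\,\d\mu&\le CR^{2-q}\big(\|P\nabla g\|^2+R^{-2q}\|\nabla g\|^2\big).\label{eq:weight}
\end{align}
\end{proposition}

The function $u$ is obtained by moving each large coordinate towards the origin by at most $R^{1-q}$, and by resampling each coordinate with probability $R^{-q}$. The resampling makes the operation preserve $\mu$ exactly. The operation also commutes with the gradient up to an error of order $R^{-q}$, which is why it is compatible with every projector.

\subsection{Derivation of the upper bound}

Combining Theorem~\ref{thm:subLO} with \eqref{eq:DDelta} gives the certificate.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $a=2-2/q$ and let $\d\pi\propto\ell\,\d\mu$, with $\ell$ smooth and positive and $\trace H<\infty$. For all $0<\alpha<1$, all $0\le r<d$ and all $U_r$,
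\[
\D_\alpha(U_r)\le\frac{C(q,\kappa)}{\alpha}\,\Psi_\alpha\big(\trace(U_\perp^\trans HU_\perp),\ \trace H\big).
\]
\end{theorem}

The second argument does not depend on $U_r$. By Ky Fan's principle, the first is minimized by the leading eigenvectors of $H$, for which it equals $\sum_{k>r}\lambda_k$. The features of \cite{ZCLSM,LMZ} therefore minimize the new bound as well, for all $\alpha\in(0,1)$ at once. The bound requires no information about the target beyond the spectrum of $H$.

\begin{remark}
Take $p=1$ in \eqref{eq:subLO}, add a constant to a bounded function, and argue by density. This gives, for every $f\in H^1(\mu)$,
\[
\E\Var\big(f(X)\mid U_r^\trans X\big)\le C\,\|P\nabla f\|^{2a}\,\|\nabla f\|^{2-2a},
\]
which is a dimension-free error bound for active subspaces \cite{CDW} under Assumption~\ref{ass}.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

The next theorem concerns the true approximation error, with the optimal profile and arbitrary linear features. Only one eigenvalue of the diagnostic matrix is allowed to be large.

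\begin{theorem}\label{thm:lower}
Let $\mu=\mu_q$ and $a$ be as in \eqref{eq:muq}, with $1\le q\le2$, and let $1\le r<d$. There is $c=c(q,r)>0$ with the following property. For all $0<\alpha<1$, $T\ge1$ and $0<t\le T$, there is a bounded, smooth, positive $\ell$ such that
\[
\trace H\le T,\qquad\sum_{k\ge2}\lambda_k\le t,\qquad\text{and}\qquad\D_\alpha(U_r)\ge c\,\Psi_\alpha(t,T)\quad\text{for every }U_r .
\]
\end{theorem}

The target is a mixture of $\mu$ and a bump of mass $m$, centred at $(R,\dots,R)$ in the first $r+1$ coordinates. For $q>1$, the potential of $\mu$ has slope of order $R^{q-1}$ and curvature of order $R^{q-2}$ at that point. We give the bump a radius of order $(R^{2-q}/(1-\alpha))^{1/2}$. This is wide enough that, on lines in any direction, most of the bump lies in the tail of the conditional reference. The error is then of order $m/(1-\alpha)$, whereas
\[
T\approx mR^{2q-2},\qquad t\approx mR^{q-2}/(1-\alpha).
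\]
Eliminating $m$ and $R$ produces \eqref{eq:Psi}.

To state the consequences, define the worst-case error of the best features by
\[
\W_{\alpha,r}(t,T)=\sup\Big\{\inf_{U_r}\D_\alpha(U_r)\ :\ \ell\text{ smooth and positive},\ \sum_{k>r}\lambda_k\le t,\ \trace H\le T\Big\}.
\]
This is the smallest function of $(t,T)$ that any method based on $r$ linear features can guarantee.

\begin{corollary}\label{cor:sharp}
Let $\mu=\mu_q$ with $1\le q\le2$, and let $1\le r<d$, $T\ge1$ and $0<t\le T$.
\begin{enumerate}
\item[(i)] For $0<\alpha<1$,
\[
c(q,r)\,\Psi_\alpha(t,T)\le\W_{\alpha,r}(t,T)\le\frac{C(q)}{\alpha}\,\Psi_\alpha(t,T).
\]
\item[(ii)] If $q<2$ and $\alpha\ge1$, then $\W_{\alpha,r}(t,T)=\infty$.
\end{enumerate}
\end{corollary}

For $q<2$, letting $T\to\infty$ in (i) shows that the worst-case error stays above $c/(1-\alpha)$ however small $t$ is. The subspace hypothesis of \cite{LMZ} therefore fails for $\mu_q$, and so does its conclusion, whichever features are used. For $q=1$ this happens already at $T=1$.

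\section{What the LO inequality alone can certify}\label{sec:LO}

Assumption~\ref{ass} controls the curvature of the potential as well as the tails. Without that control, a certificate survives for log-concave references, but half of the exponent is lost.

\begin{theorem}\label{thm:LOonly}
Let $1<q\le2$ and $a=2-2/q$.
\begin{enumerate}
\item[(i)] Let $\mu$ have a log-concave density on $\R^d$ and satisfy \eqref{eq:LO} with constant $L$. For every smooth positive $\ell$ with $\trace H<\infty$, every $r<d$ and every $U_r$,
\[
\D_{1/2}(U_r)\le C(q)\,L\,\big((d-r)\trace(U_\perp^\trans HU_\perp)\big)^{a/2}\,(\trace H)^{1-a/2}.
\]
\item[(ii)] The log-concave measure $\d\mu\propto\exp(-(|x_1|+|x_2|)^q/q)\,\d x$ on $\R^2$ satisfies \eqref{eq:LO} with a finite constant. For $T\ge1$ and $0<t\le T$, it has
\[
\W_{1/2,1}(t,T)\ge c(q)\min\{1,\ t^{a/2}\,T^{1-a/2}\}.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:monotone}, both statements hold for each fixed $\alpha\in(0,1)$, with constants depending on $\alpha$. The case $q=2$ shows that even a log-concave reference satisfying the logarithmic Sobolev inequality may admit no exponent better than $1/2$.

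\section{Application to Bayesian inverse problems}\label{sec:bayes}

Let $\mu$ be a prior and $\ell^y$ a smooth positive likelihood. Denote by $H^y$ and $\D^y_\alpha$ the diagnostic matrix and the optimal error of the posterior given $Y=y$. The data-free diagnostic matrix of \cite{CZ} is $H_{\mathrm{DF}}=\E_Y[H^Y]$, the prior mean of the Fisher information matrix. Applying H\"older's inequality to Theorem~\ref{thm:upper} gives the following bound.

\begin{corollary}
Under Assumption~\ref{ass}, suppose that $\trace H_{\mathrm{DF}}<\infty$, and let $V_r$ contain the $r<d$ leading eigenvectors of $H_{\mathrm{DF}}$. For $0<\alpha<1$,
\[
\E_Y\big[\D^Y_\alpha(V_r)\big]\le\frac{C(q,\kappa)}{\alpha}\Big(\sum_{k>r}\lambda_k(H_{\mathrm{DF}})\Big)^a\Big(\frac{\trace H_{\mathrm{DF}}}{1-\alpha}\Big)^{1-a}.
\]
\end{corollary}

\section{Connection to broader literature}\label{sec:lit}

The closest earlier work is that of Teixeira Parente, Wallin and Wohlmuth \cite{PWW} on active subspaces. They observed that the conditional Poincar\'e constants of a product of exponential laws are unbounded. For log-concave inputs they obtained bounds of order $t^{1/(1+\eps)}$ by treating that constant as a random variable. These bounds require a bounded gradient, or higher moments of it, and their constants grow with the dimension. The proof of Theorem~\ref{thm:LOonly}(i) follows their idea, with the LO inequality in place of the extra integrability. Theorem~\ref{thm:upper} uses only $H$ and is dimension-free.

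The certificates of \cite{ZCLSM,CT,LMZ} assume a uniform inequality on the conditionals, as does the recent tempered variant \cite{BD}. The sharper dimensional bounds of \cite{LCLMZ} are derived for Gaussian references. Heavy-tailed product priors have been handled by transporting them to a Gaussian \cite{CTZ}, which makes the features nonlinear, or by allowing only coordinate features \cite{FDUZ}. Our lower bound does not contradict these results, since they use different diagnostics. Barthe and Klartag \cite{BK} bound the Poincar\'e constant of even log-concave perturbations of $\mu_q$ by $C(\log d)^{(2-q)/q}$. This covers the central fibre $\theta=0$, but not the distant fibres that determine \eqref{eq:Psi}.

For $p=1$, Proposition~\ref{prop:beckner} follows from the Brascamp--Lieb inequality \cite{BL}. Entropic versions of that inequality need additional hypotheses; see \cite{BobL,KM}. Our proof for $p>1$ combines the localization lemma \cite{LS,KLS} with the computation of Dolbeault, Nazaret and Savar\'e \cite{DNS}, who retained a second-derivative term in the Bakry--\'Emery argument. That term absorbs the variation of the weight. We have not found Proposition~\ref{prop:smooth}, inequality \eqref{eq:subLO} or the lower bounds in the literature.

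\section{Conclusion}

For exponential-power references with $1\le q\le2$, we have determined the worst-case error of linear dimension reduction as a function of the discarded eigenvalue sum, the trace $T\ge1$ and the order $\alpha\in[\frac12,1)$. The LO order of the reference appears as the exponent of the certificate and governs its growth as $\alpha\to1$. The leading eigenvectors of the diagnostic matrix attain this worst-case error up to a constant depending on $q$ and $r$.

Several questions remain. The constant in the lower bound depends on $r$, so we do not claim an optimal rate in $r$ for a fixed target. Our two bounds differ by a factor $1/\alpha$ as $\alpha\to0$. We also do not know whether the factor $d-r$ in Theorem~\ref{thm:LOonly}(i) can be removed.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $\eps=2-p\in(0,1]$. Positive constants $c$ and $C$ may change from line to line, and depend only on the parameters named in the statement being proved. We use three published results.

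\begin{enumerate}
\item[(F1)] \emph{Localization} \cite{LS,KLS}. Let $f_1,f_2$ be continuous integrable functions on $\R^n$ with positive integrals. Then there are $x,y\in\R^n$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(s)^{n-1}f_j((1-s)x+sy)\,\d s>0$ for $j=1,2$.
\item[(F2)] \emph{Poincar\'e inequality} \cite{KLS,Bob}. The law of a log-concave random vector $Z$ has Poincar\'e constant at most $C\,\E|Z-\E Z|^2$, with $C$ universal.
\item[(F3)] \emph{Concentration} \cite{LO}. If \eqref{eq:LO} holds with $L=1$ and $a=2-2/q$, then every $1$-Lipschitz $f$ satisfies $\mu(|f-\mu(f)|\ge s)\le2e^{-cs^q}$ for $s\ge1$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:deficit}}

(i) The functional $N(g)=(\int\mu_\theta(|g|^p)^{2/p}\d\mu_r)^{1/2}$ is a norm on $L^2(\mu)$ with $N\le\|\cdot\|$. By the Hahn--Banach and Riesz theorems, there is $\psi\in L^2(\mu)$ with $\langle\psi,u\rangle=N(u)^2$ and $\langle\psi,f\rangle\le N(u)N(f)$ for all $f$. In particular, $b:=N(u)^2-\|\psi\|^2\ge0$. Since $N(g)^2\ge2\langle\psi,g\rangle-N(u)^2$, we have
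\[
\Delta_p(g)\le\|g-\psi\|^2+b,
\]
with equality when $g=u$. The square root of the right-hand side is $1$-Lipschitz in $g$, which proves (i).

(ii) By Young's inequality,
\begin{equation}\label{eq:young}
B(z,w):=z^2-\tfrac2p\,w^{\eps}z^p+\big(\tfrac2p-1\big)w^2\ge0\qquad\text{for }z,w\ge0 .
\end{equation}
Integrating first over each fibre shows that $\Delta_p(g)=\int B(|g|,\bar g)\,\d\mu$. Let $M=\int_Ag^2\d\mu$ and $M'=\int_A\bar g^2\d\mu$. Restricting the integral to $A$ and applying H\"older's inequality gives
\[
\Delta_p(g)\ge M-2(M')^{\eps/2}M^{1-\eps/2}.
\]
If $M>16^{1/\eps}M'$, the right-hand side is at least $M/2$. \qed

\subsection{Proof of Proposition~\ref{prop:beckner}}

We begin in dimension one.

\begin{lemma}\label{lem:1d}
Let $I$ be a bounded open interval, and let $\sigma$ and $u$ be smooth and positive on its closure. Let $\d\nu\propto e^{-U}\d s$ be a probability measure on $I$, with $U''\ge\sigma^{-2}$ in the sense of distributions. If $(\sigma')^2\le\eps/2$, then
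\[
\nu(u^2)-\nu(u^p)^{2/p}\le2\eps\,\nu\big(\sigma^2(u')^2\big).
\]
\end{lemma}

\begin{proof}
The function $U$ is the sum of a convex function and a second antiderivative of $\sigma^{-2}$. By mollifying the convex part and exhausting $I$ by compact subintervals, we may assume that $U$ is smooth up to the boundary.

Change variables by $\d y=\d s/\sigma$, and let a dot denote $\partial_y=\sigma\partial_s$. Then $\d\nu\propto e^{-W}\d y$ with $W=U-\ln\sigma$. Writing $b=\sigma'$, we have $\dot W=\sigma U'-b$, and hence
\begin{equation}\label{eq:Wdd}
\ddot W=\sigma^2U''+b^2+b\dot W-\dot b\ \ge\ 1+b\dot W-\dot b .
\end{equation}
Let $\mathcal Lf=\ddot f-\dot W\dot f$ with Neumann boundary conditions, and set $g=g_\tau=(e^{\tau\mathcal L}u^p)^{1/p}$. This function is positive, is smooth for $\tau>0$, and is continuous in $H^1$ at $\tau=0$. It converges to $\nu(u^p)^{1/p}$ as $\tau\to\infty$, and solves
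\[
\partial_\tau g=\mathcal Lg+(p-1)\dot g^2/g .
\]
Put $z=\dot g$, which vanishes at the endpoints. Integration by parts gives $\frac{\d}{\d\tau}\nu(g^2)=-2\eps\,\nu(z^2)$ and
\begin{align*}
-\frac12\frac{\d}{\d\tau}\nu(z^2)&=\nu\big((\mathcal Lg)^2\big)+(p-1)\,\nu\Big(\frac{z^2}{g}\,\mathcal Lg\Big)\\
&=\nu\big(\dot z^2+\ddot Wz^2\big)+(p-1)\,\nu\Big(\frac{z^4}{g^2}-\frac{2z^2\dot z}{g}\Big)\\
&\ge\nu\big(\eps\dot z^2+\ddot Wz^2\big).
\end{align*}
Another integration by parts gives $\nu((b\dot W-\dot b)z^2)=2\nu(bz\dot z)$. By \eqref{eq:Wdd}, the last line is therefore at least
\[
\nu\big(\eps\dot z^2+2bz\dot z+z^2\big)\ge\nu\big((1-b^2/\eps)z^2\big)\ge\tfrac12\nu(z^2).
\]
Thus $\nu(z^2)\le e^{-\tau}\nu(\dot u^2)$. Integrating $\frac{\d}{\d\tau}\nu(g^2)$ over $(0,\infty)$ proves the lemma.
\end{proof}

We now prove the proposition. Let $V(x)=\sum_iv_i(x_i)$ and $k=\kappa/\omega$. Since $R\ge1$, we have $v_i''\ge k$. Also,
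\[
|k'(x)|\le k(x)(R^2+x^2)^{-1/2}\le(\kappa R^q)^{-1/2}k(x)^{3/2}.
\]
Consider a line $x(s)=x(0)+s\xi$, where $|\xi|=1$ and $P\xi=\xi$. Set
\[
G(s)=\sum_i\xi_i^2\,k(x_i(s)),\qquad\sigma=G^{-1/2}.
\]
Along this line $V''\ge\sigma^{-2}$, and
\[
|G'|\le(\kappa R^q)^{-1/2}\sum_i\big(\xi_i^2k(x_i)\big)^{3/2}\le(\kappa R^q)^{-1/2}G^{3/2}.
\]
Hence $(\sigma')^2\le1/(4\kappa R^q)\le\eps/2$. By the Cauchy--Schwarz inequality,
\[
2\eps\,\sigma^2(\xi\cdot\nabla u)^2=2\eps\,\frac{(\xi\cdot P\nabla u)^2}{G}\le Q:=\frac{2\eps}{\kappa}\sum_i\omega(x_i)(P\nabla u)_i^2 .
\]

It suffices to prove that $\mu_\theta(u^2-Q)\le\mu_\theta(u^p)^{2/p}$ for every $\theta$. If this fails, choose $w>0$ with $\mu_\theta(u^p)<w^p$ and $\mu_\theta(u^2-Q)>w^2$. Apply (F1) on the fibre, which has dimension $n=d-r$, to the functions
\[
(w^p-u^p)e^{-V}\qquad\text{and}\qquad(u^2-Q-w^2)e^{-V}.
\]
We obtain a probability measure $\nu$ on a segment of the fibre, with density proportional to $l^{n-1}e^{-V}$, such that $\nu(u^p)<w^p$ and $\nu(u^2-Q)>w^2$. These inequalities are incompatible if the segment is a point. Otherwise $U=V-(n-1)\ln l$ satisfies $U''\ge\sigma^{-2}$ in arc length, and Lemma~\ref{lem:1d} gives $\nu(u^2-Q)\le\nu(u^p)^{2/p}<w^2$. This is a contradiction. \qed

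\subsection{Proof of Proposition~\ref{prop:smooth}}

\textbf{Preliminaries.} Fix one factor $\d\nu=e^{-v}\d x$. Until the last step, norms and inner products refer to $L^2(\nu)$, and $f,h$ are bounded smooth functions with bounded derivatives. Assumption~\ref{ass} gives
\begin{equation}\label{eq:slope}
\operatorname{sign}(x)\,v'(x)\ge\kappa|x|(1+x^2)^{(q-2)/2}\ge\tfrac\kappa2|x|^{q-1}\qquad\text{for a.e. }|x|\ge1 .
\end{equation}
The density is non-increasing away from $0$, so $e^{-v(\pm1)}\le1$. It follows that $\nu(|x|\ge s)\le Ce^{-cs^q}$ and $\nu(x^2)\le C$. By (F2), $\nu$ has Poincar\'e constant at most $C$.

We also need a Hardy inequality: if $\nu(f)=0$, then
\begin{equation}\label{eq:hardy}
\|f\,1_{\{|x|\ge R\}}\|\le CR^{1-q}\|f'\| .
\end{equation}
To prove it, let $F=\zeta f$, where $\zeta$ is the piecewise linear cutoff equal to $0$ for $|x|\le R/2$ and to $1$ for $|x|\ge R$. Integration by parts on each half-line gives $\nu(F^2|v'|)\le2\|F\|\|F'\|$. By \eqref{eq:slope}, $\|F\|\le CR^{1-q}\|F'\|$. Finally, $\|F'\|\le\|f'\|+\|f\|\le C\|f'\|$.

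\medskip\noindent\textbf{The kernel.} Let $\eta=R^{-q}\le\frac12$. Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $[-1,1]$ and $\chi=1$ on $[3,\infty)$, and set
\[
S(x)=x-\eta R\,\chi(x/R).
\]
This is a diffeomorphism of $\R$ with $1-\eta\le S'\le1$. It fixes $[-R,R]$, and moves every other point towards $0$ by at most $\eta R=R^{1-q}\le1$. The density of $S_\sharp\nu$ at $S(x)$ is
\[
e^{-v(x)}/S'(x)\le e^{-v(S(x))}/(1-\eta).
\]
Therefore
\[
\bar\nu=\eta^{-1}\big(\nu-(1-\eta)S_\sharp\nu\big)
\]
is a probability measure. Its density with respect to $\nu$ equals $1$ on $(-R,R)$ and is at most $R^q$ elsewhere, so $\|\d\bar\nu/\d\nu\|\le C$. Define
\[
Kh=(1-\eta)\,h\circ S+\eta\,\bar\nu(h).
\]
This Markov operator preserves $\nu$, and so is a contraction of $L^2(\nu)$. We claim that
\begin{align}
&(Kh)'=K(h'+Eh')\quad\text{for a linear operator $E$ with }\|E\|\le C\eta,\label{eq:K1}\\
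&|\langle f,h-Kh\rangle|\le CR^{2-2q}\|f'\|\,\|h'\|,\label{eq:K2}\\
&\nu\big(\omega\,(Kh)^2\big)\le CR^{2-q}\|h\|^2 .\label{eq:K3}
\end{align}

For \eqref{eq:K1}, let $J=S'\circ S^{-1}$ and $Ef=(J-1)f-\eta\,\bar\nu(Jf)$. Then
\[
K(f+Ef)=K(Jf)-\eta\,\bar\nu(Jf)=(1-\eta)\,S'\cdot(f\circ S),
\]
which equals $(Kh)'$ when $f=h'$. Moreover, $\|E\|\le\eta+\eta\|\d\bar\nu/\d\nu\|$.

For \eqref{eq:K2}, we may assume that $\nu(f)=\nu(h)=0$, since $K$ preserves constants and means. Then
\[
\langle f,h-Kh\rangle=(1-\eta)\langle f,h-h\circ S\rangle+\eta\langle f,h\rangle .
\]
The last term is at most $C\eta\|f'\|\|h'\|$ in absolute value, and $\eta\le R^{2-2q}$. The function $h-h\circ S$ vanishes on $[-R,R]$. For $x>R$,
\[
\big(h(x)-h(S(x))\big)^2e^{-v(x)}\le\eta R\int_{x-\eta R}^xh'(y)^2e^{-v(y)}\,\d y,
\]
and similarly for $x<-R$. Integrating in $x$ gives $\|h-h\circ S\|\le R^{1-q}\|h'\|$. Together with \eqref{eq:hardy}, this proves \eqref{eq:K2}.

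For \eqref{eq:K3}, we use $(Kh)^2\le K(h^2)$, the bound $\eta\bar\nu\le\nu$, and the change of variables $y=S(x)$. They give
\[
\nu\big(\omega\,(Kh)^2\big)\le\Big(\sup_x\ \omega(x)\,e^{v(S(x))-v(x)}+\nu(\omega)\Big)\|h\|^2 .
\]
We have $\nu(\omega)\le CR^{2-q}$, and the expression under the supremum is at most $CR^{2-q}$ when $|x|\le3R$. If $|x|=zR$ with $z\ge3$, then $S$ moves $x$ by exactly $R^{1-q}$, and \eqref{eq:slope} gives $v(x)-v(S(x))\ge cz^{q-1}$. The expression is then at most $R^{2-q}(1+z^2)^{(2-q)/2}e^{-cz^{q-1}}$, which is bounded by $CR^{2-q}$ because $q>1$.

\medskip\noindent\textbf{Tensorization.} Let $K_j$ and $E_j$ be the operators associated with $\nu_j$, acting on the variable $x_j$. Put $\mathbf K=K_1\cdots K_d$ and $u=\mathbf Kg$, which belongs to $\mathcal A$. For $i\ne j$, the contraction $K_i$ commutes with $K_j$ and with $\partial_j$. Since $\|u\|\le\|g\|$, telescoping and \eqref{eq:K2} give
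\begin{align*}
\|g-u\|^2\le2\langle g,g-u\rangle&=2\sum_j\big\langle g,(I-K_j)K_1\cdots K_{j-1}g\big\rangle\\
&\le CR^{2-2q}\sum_j\|\partial_jg\|^2 .
\end{align*}
This is \eqref{eq:close}. By \eqref{eq:K1}, $\partial_ju=\mathbf K(\partial_jg+E_j\partial_jg)$. The same operator $\mathbf K$ acts on every component, and $P$ is a constant matrix. Hence
\[
(P\nabla u)_i=\mathbf Kw_i,\qquad w=P\nabla g+P\,(E_j\partial_jg)_{j=1}^d,
\]
and $\|w\|^2\le2\|P\nabla g\|^2+C\eta^2\|\nabla g\|^2$. Applying \eqref{eq:K3} in the variable $x_i$, and contractivity in the others, gives
\[
\int\omega(x_i)(\mathbf Kw_i)^2\,\d\mu\le CR^{2-q}\|w_i\|^2 .
\]
Summing over $i$ proves \eqref{eq:weight}. \qed

\subsection{Proofs of Theorems~\ref{thm:subLO} and~\ref{thm:upper}}

Let $C_0=\max\{4,1/\kappa\}$ and $R^q\ge C_0/\eps$, so that both propositions apply. For $g\in\mathcal A$, let $u$ be given by Proposition~\ref{prop:smooth}. Lemma~\ref{lem:deficit}(i) and Proposition~\ref{prop:beckner} yield
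\begin{equation}\label{eq:twoterm}
\Delta_p(g)\le2\Delta_p(u)+2\|g-u\|^2\le C\big(\eps R^{2-q}\|P\nabla g\|^2+R^{2-2q}\|\nabla g\|^2\big),
\end{equation}
where we used $\eps R^{2-3q}\le R^{2-2q}$. By truncation and mollification, every nonnegative $g\in H^1(\mu)$ is a limit in $H^1(\mu)$ of functions in $\mathcal A$. So \eqref{eq:twoterm} holds for all such $g$.

If $P\nabla g=0$, let $R\to\infty$. Otherwise choose
\[
R^q=\frac{C_0\|\nabla g\|^2}{\eps\|P\nabla g\|^2}\ge\frac{C_0}{\eps}.
\]
Since $2q-2=qa$, both terms in \eqref{eq:twoterm} are then constant multiples of the right-hand side of \eqref{eq:subLO}. This proves Theorem~\ref{thm:subLO}.

For $\frac12\le\alpha<1$, Theorem~\ref{thm:upper} follows by taking $g=(\d\pi/\d\mu)^{1/2}$ and $p=2\alpha$, and using \eqref{eq:DDelta} together with $\D_\alpha\le1/(\alpha(1-\alpha))$. For $\alpha<\frac12$, \eqref{eq:monotone} gives $\D_\alpha\le\D_{1/2}/(2\alpha)$, and $\Psi_{1/2}\le2\Psi_\alpha$. \qed

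\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}\label{sec:prooflower}

For $\alpha<\frac12$ we have $\D_\alpha\ge\frac12\D_{1/2}$ and $\Psi_\alpha\le\Psi_{1/2}$. We may therefore assume that $\frac12\le\alpha<1$, and set $p=2\alpha$, so that $\eps=2(1-\alpha)$.

\medskip\noindent\textbf{The target.} Let $n=r+1$ and $\one=(1,\dots,1)\in\R^n$, and let $e^{-V}$ be the density of the first $n$ coordinates under $\mu$. All functions and sets below depend only on these coordinates. Fix a smooth function $\zeta$ supported in the unit ball of $\R^n$, with $\int\zeta^2=1$. For $R\ge1$, $0<\rho\le R/4$ and $0<m\le\frac12$, set
\[
h(x)=\rho^{-n/2}\,\zeta\Big(\frac{x-R\one}{\rho}\Big)\,e^{V(x)/2},\qquad\ell=1-m+mh^2 .
\]
The function $h$ is smooth and is supported in the closed ball $\mathcal B$ of centre $R\one$ and radius $\rho$. Both $\d\pi_1=h^2\d\mu$ and $\d\pi=\ell\,\d\mu$ are probability measures. Since $\nabla\ell\nabla\ell^\trans/\ell\preceq4m\nabla h\nabla h^\trans$, every orthogonal projector $\Pi$ of $\R^n$ satisfies
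\begin{equation}\label{eq:Hbound}
\trace(\Pi H)\le Cm\Big(\rho^{-2}+\sup_{\mathcal B}|\Pi\nabla V|^2\Big).
\end{equation}
Taking $\Pi=I$ bounds $\trace H$. By Ky Fan's principle, taking the projector onto $\one^\perp$ bounds $\sum_{k\ge2}\lambda_k$.

\medskip\noindent\textbf{A criterion.} Suppose that there is $\beta$ with
\begin{equation}\label{eq:criterion}
\beta+\mu(\mathcal B)/m\le\tfrac14\,16^{-1/\eps}
\end{equation}
and with the following property. For each unit vector $\xi\in\R^n$ there is a Borel set $A\subset\mathcal B$ such that $\pi_1(A)\ge\frac12$ and $\mu_\theta(A)\le\beta$ for all $\theta$, where $\mu_\theta$ now ranges over the conditionals on lines parallel to $\xi$. We claim that then
\begin{equation}\label{eq:conclusion}
\D_\alpha(U_r)\ge\frac{m}{4(1-\alpha)}\qquad\text{for every }U_r .
\end{equation}
Since $n>r$, there is a unit vector $\xi\in\R^n\times\{0\}$ with $U_r^\trans\xi=0$. Replacing $U_r$ by a basis of $\xi^\perp$ enlarges the class \eqref{eq:ansatz}, so it suffices to treat those features. For $g=\sqrt\ell$ we have $\int_Ag^2\d\mu\ge m/2$. Also $\bar g^2\le\mu_\theta(\ell)\le1+m\,\mu_\theta(h^2)$, so
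\[
\int_A\bar g^2\,\d\mu\le\mu(\mathcal B)+m\beta\le\frac m4\,16^{-1/\eps}.
\]
Lemma~\ref{lem:deficit}(ii) forces $\Delta_p(g)\ge m/4$, and \eqref{eq:DDelta} gives \eqref{eq:conclusion}.

\medskip\noindent\textbf{Case $1<q\le2$.} Let $\Lambda\ge1$ be a constant to be fixed below. The constants $c,C,C_1,\delta$ do not depend on it. Choose
\[
R^q=\frac{16\Lambda T}{\eps t},\qquad\rho^2=\frac{\Lambda R^{2-q}}{\eps}.
\]
Then $\rho^2/R^2=t/(16T)\le1/16$ and $\rho^{-2}\le R^{q-2}$. On $\mathcal B$ we have $|\nabla V|\le CR^{q-1}$ and $|\nabla V-R^{q-1}\one|\le C\rho R^{q-2}$. By \eqref{eq:Hbound},
\[
\trace H\le C_1mR^{2q-2},\qquad\sum_{k\ge2}\lambda_k\le C_1m\,\frac{\Lambda}{\eps}\,R^{q-2}.
\]
With $m=\min\{\frac12,\ T/(C_1R^{2q-2})\}$, these are at most $T$ and $t/16$ respectively.

Fix $\xi$. On each line parallel to $\xi$, the strictly convex function $V$ has a unique minimizer. Let $s(x)$ be the signed distance from that minimizer to $x$, in the direction $\xi$, and put
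\[
A=\{x\in\mathcal B:\ |s(x)|\ge2\delta\rho\}.
\]
The set $\mathcal B\setminus A$ meets each line in length at most $4\delta\rho$, so its volume is at most $C\delta\rho^n$. The density of $\pi_1$ is at most $C\rho^{-n}$. Hence $\pi_1(A)\ge\frac12$ for a small enough constant $\delta\le\frac12$.

Let $x\in A$ with $s(x)>0$. The segment from $x-2\delta\rho\xi$ to $x$ lies in $[R/2,3R/2]^n$, where $\nabla^2V\succeq cR^{q-2}I$. At its first endpoint, $\xi\cdot\nabla V\ge0$. Therefore
\[
V(x)-V(x-\delta\rho\xi)\ge cR^{q-2}\delta^2\rho^2=c\,\delta^2\Lambda/\eps .
\]
Comparing $A\cap\{s>0\}$ with its translate by $-\delta\rho\xi$ bounds its conditional measure by $e^{-c\delta^2\Lambda/\eps}$. The part where $s<0$ is treated in the same way, so we may take $\beta=2e^{-c\delta^2\Lambda/\eps}$.

Since $T\ge1$, we have $1/m\le CR^2$. Since $R^q\ge\Lambda/\eps$,
\[
\mu(\mathcal B)/m\le CR^2e^{-cR^q}\le Ce^{-c\Lambda/\eps}.
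\]
Thus \eqref{eq:criterion} holds for all $\eps\in(0,1]$ once $\Lambda=\Lambda(q,r)$ is large enough. Finally, $R^{2q-2}=(16\Lambda T/(\eps t))^a$, so $m$ is at least a constant depending on $q$ and $r$ times $\min\{1,(\eps t)^aT^{1-a}\}$. The theorem follows from \eqref{eq:conclusion}.

\medskip\noindent\textbf{Case $q=1$.} On the positive orthant, $V$ is an increasing function of $x\cdot\one$. Under this condition alone, we may take
\begin{equation}\label{eq:flat}
A=\mathcal B,\qquad\beta=6\rho/R .
\end{equation}
Indeed, choose the sign of $\xi$ so that $\xi\cdot\one\le0$. The translates $\mathcal B+3j\rho\xi$, for integers $0\le j\le R/(6\rho)$, are disjoint and lie in the positive orthant. On every line parallel to $\xi$, each of them has at least the conditional measure of $\mathcal B$.

Here $\nabla V=\one$ on $\mathcal B$. For $\rho\ge1$, \eqref{eq:Hbound} gives $\trace H\le C_1m$ and $\sum_{k\ge2}\lambda_k\le C_1m\rho^{-2}$. Take $m=\min\{\frac12,1/C_1\}$ and $\rho=\max\{1,t^{-1/2}\}$. Then \eqref{eq:criterion} holds for all large $R$, and \eqref{eq:conclusion} gives $\D_\alpha(U_r)\ge c/(1-\alpha)=c\,\Psi_\alpha(t,T)$. This completes the proof of Theorem~\ref{thm:lower}.

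\medskip\noindent\textbf{The corollary.} Part (i) combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $q=1$, its upper bound is the trivial bound $1/(\alpha(1-\alpha))$. For part (ii), \eqref{eq:monotone} gives
\[
\alpha\W_{\alpha,r}\ge\alpha'\W_{\alpha',r}\ge c\,\alpha'\,\Psi_{\alpha'}(t,T)\qquad\text{for all }\alpha'\in(0,1).
\]
The right-hand side tends to infinity as $\alpha'\to1$, because $a<1$. \qed

\subsection{Proof of Theorem~\ref{thm:LOonly}}

(i) After translating and rescaling, $\mu$ is centred and $L=1$. Let $n=d-r$, $g=(\d\pi/\d\mu)^{1/2}$, $t_0=\|P\nabla g\|^2$ and $T_0=\|\nabla g\|^2$. Set $f=g-\mu(g)$. The case $p=1$ of \eqref{eq:LO} implies the Poincar\'e inequality, so $\Delta_1(g)\le\|f\|^2\le T_0$.

Let $s(\theta)^2=\mu_\theta(|Px|^2)$, and let $k\ge2$ be real. By (F3), each coordinate of $U_\perp^\trans X$ has $L^k$ norm at most $Ck^{1/q}$. Jensen's and Minkowski's inequalities then give $\|s\|_{L^k(\mu_r)}\le C_2\sqrt n\,k^{1/q}$. By Markov's inequality, the set
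\[
A=\{x:\ s(U_r^\trans x)>32\,C_2\sqrt n\,k^{1/q}\}
\]
has $\mu(A)\le32^{-k}$. This set is a union of fibres. By (F2), the fibres outside $A$ contribute at most $Cnk^{2/q}t_0$ to $\Delta_1(g)=\E\Var(f\mid U_r^\trans X)$.

The fibres in $A$ contribute at most $\int_Af^2\d\mu$. Apply Lemma~\ref{lem:deficit}(ii) to $f$, with no conditioning and with $p=2-1/k$. Together with \eqref{eq:LO}, it gives
\[
\int_Af^2\,\d\mu\le\max\{2k^{-a}T_0,\ 16^k\mu(A)\,T_0\}\le2k^{-a}T_0 .
\]
Since $2/q=2-a$, we obtain $\Delta_1(g)\le C(nk^{2-a}t_0+k^{-a}T_0)$. If $T_0\ge4nt_0>0$, choose $k^2=T_0/(nt_0)$. If $t_0=0$, let $k\to\infty$. If $T_0<4nt_0$, use $\Delta_1(g)\le T_0$. In each case $\Delta_1(g)\le C(nt_0)^{a/2}T_0^{1-a/2}$, and \eqref{eq:DDelta} concludes the proof.

(ii) The map $x\mapsto x\,|x|_q/|x|_1$ of $\R^2$, where $|\cdot|_q$ is the $\ell^q$ norm, is a bi-Lipschitz bijection with Jacobian in $[\frac14,1]$. It sends $\mu_q$ to a measure whose density with respect to $\mu$ is bounded above and below. By Theorem~\ref{thm:subLO} with $r=0$, the measure $\mu_q$ satisfies \eqref{eq:LO}. That inequality is preserved, up to its constant, by Lipschitz maps. It is also preserved by such changes of density, because its left-hand side equals $\min_{w\ge0}\mu(B(|g|,w))$, with $B\ge0$ as in \eqref{eq:young}. So $\mu$ satisfies \eqref{eq:LO}.

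Now use the target of Appendix~\ref{sec:prooflower} with $n=d=2$, $\eps=1$ and $\rho=R/1000$. On the positive orthant, $\nabla V=(x_1+x_2)^{q-1}\one$. Hence \eqref{eq:flat} applies with $\beta=0.006$, and \eqref{eq:Hbound} gives
\[
\trace H\le C_1mR^{2q-2},\qquad\lambda_2\le C_1mR^{-2}.
\]
Choose $R^{2q}=\Lambda T/t$ with $\Lambda\ge1$, and $m=\min\{\frac12,\ T/(C_1R^{2q-2})\}$. Then $\trace H\le T$ and $\lambda_2\le t$. Since $T\ge1$, we have $\mu(\mathcal B)/m\le CR^2e^{-cR^q}$, which is at most $0.006$ when $\Lambda=\Lambda(q)$ is large enough. Thus \eqref{eq:criterion} holds, and \eqref{eq:conclusion} gives, for every $U_1$,
\[
\D_{1/2}(U_1)\ge m/2\ge c\min\{1,\ t^{a/2}\,T^{1-a/2}\}. \tag*{\qed}
\]

\end{document}
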